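# A Short Proof of Convergence for Multi-turn Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn Preference Optimization (MTPO) is a self-play algorithm that learns from comparisons between whole conversations. Shani et al. (2024) proved that its $t$-th iterate is within KL divergence $32H\mathbb Q^2/(\alpha^2(t+1))$ of the regularized Nash equilibrium, where $H$ is the horizon, $\alpha$ is the regularization coefficient and $\mathbb Q$ bounds the Q-functions. We give a self-contained one-page proof, with 8 in place of 32. The proof takes the logarithm of the update rule, identifies the normalizing term with the value function up to a second-order error, and sums along a trajectory. The same formula also shows that the equilibrium exists and is unique, and gives a rate that does not depend on the reference policy.

## 1 Introduction

The quality of a conversation is often apparent only once it has ended. A clarifying question, for instance, is useful because of the answers that it makes possible later. When a language model is trained from human preferences (Christiano et al., 2017), it is therefore natural to compare complete interactions. Such comparisons need not come from a reward function, so one looks for a Nash equilibrium: a policy that no competitor beats on average (Munos et al., 2024).

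Shani et al. (2024) formulated this problem for Markov decision processes (MDPs) and introduced MTPO to solve it. Their main theorem states that the last iterate converges to the equilibrium of the KL-regularized game at rate $O(1/t)$. The proof passes to a regularized adversarial MDP, applies a mirror descent inequality in every state, and regroups the resulting divergences to fit a value difference lemma. A separate analysis of the normalizing constants bounds the log-ratios between the iterates and the reference policy.

**Contributions.** We derive the theorem, with a smaller constant, from one formula for the log-probability of a single action after an update (Lemma 4.1). The formula involves no comparison policy and no divergence. Its sum along a trajectory of the equilibrium policy is already the recursion that gives the rate (Theorem 4.2). The complete proof is Appendix A, and its only analytic tool is Taylor's theorem in one variable.

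Section 5 gives further uses of the formula, which the convergence proof does not need. In particular, the sign of its error term yields the rate $32H^3/(\alpha^2(t+1))$ for every reference policy. The original explicit rate deteriorates as the smallest reference probability tends to zero.

**Related work.** The only proof of the MTPO theorem that we know of is the original one, which builds on Munos et al. (2024) and Shani et al. (2020). For single-turn games, Zhang et al. (2024) and Zhang et al. (2026, Lemmas 5 and 7) obtain $O(1/t)$ rates by mirror descent arguments. The latter work already uses the log-linear form of the iterates to bound their log-ratios independently of the reference policy. The multi-step results of Wu et al. (2026) and Chen et al. (2026) concern other algorithms: an optimistic method on occupancy measures, and a method that solves one stage at a time.

Closest to our argument is the single-agent analysis of entropy-regularized natural policy gradient by Cayci et al. (2021), which follows Agarwal et al. (2021). It combines a KL potential, averaged parameters, smoothness of the log-policy and a soft performance difference lemma. We use the first three ideas too, and replace the fourth by direct summation of the update rule. The cancellation in that sum is the one behind the performance difference lemma (Kakade and Langford, 2002). For soft-optimal policies it is known as path consistency (Nachum et al., 2017; see also Rafailov et al., 2024). That KL-regularized updates average past Q-functions is emphasized by Vieillard et al. (2020), and our Taylor estimate is the usual proof of the lemma of Hoeffding (1963). Our contribution is the short route from these elementary facts to the multi-turn theorem, together with the bound that is free of the reference policy.

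## 2 Preliminaries

**Markov decision process.** We work in the tabular model of Shani et al. (2024) and, as they do, fix the context and drop it from the notation. The finite state space is a disjoint union of layers $\mathcal X_1,\dots,\mathcal X_{H+1}$, and the action space $\mathcal Y$ is finite. A trajectory of a policy $\pi$ starts at a fixed $x_1\in\mathcal X_1$. For $h=1,\dots,H$, it draws $y_h\sim\pi(\cdot\mid x_h)$ and then $x_{h+1}\sim p(\cdot\mid x_h,y_h)$ in $\mathcal X_{h+1}$. We write $\mathbb E_\pi$ for the corresponding expectation.

For a function $v$ on states, let $pv(x,y)=\sum_{x'}p(x'\mid x,y)v(x')$. Under any policy, $pv(x_h,y_h)$ has the same expectation as $v(x_{h+1})$.

**Reference policy and divergences.** Let $\mathrm{KL}(\sigma\|\pi)[x]$ be the KL divergence between the action distributions of two policies at $x$, and let $\mathrm{KL}_p(\sigma\|\pi)$ be the KL divergence between their trajectory distributions. Transition probabilities cancel in the likelihood ratio, so

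$$
\mathrm{KL}_p(\sigma\|\pi)=\mathbb E_\sigma\sum_{h=1}^H\log\frac{\sigma(y_h\mid x_h)}{\pi(y_h\mid x_h)}=\mathbb E_\sigma\sum_{h=1}^H\mathrm{KL}(\sigma\|\pi)[x_h]. \tag{1}
$$

Fix a reference policy $\mu$, and let $\mu_{\min}$ be its smallest positive probability. At each state we allow only the actions in the support of $\mu$. Nothing is lost, since MTPO never plays other actions, and playing them incurs an infinite penalty in the game below.

## 3 The multi-turn preference game

A preference model assigns to each pair of final states a number $\mathcal P(x\succ x')\in[0,1]$, with $\mathcal P(x\succ x')+\mathcal P(x'\succ x)=1$. A policy in either argument stands for an average over its final state, with the two arguments drawn independently. In particular, $\mathcal P(\pi\succ\pi)=\frac12$.

**Regularized preferences.** For $\alpha>0$, the payoff of $\sigma$ against $\pi$ is

$$
\mathcal P_\alpha(\sigma\succ\pi)=\mathcal P(\sigma\succ\pi)-\alpha\,\mathrm{KL}_p(\sigma\|\mu)+\alpha\,\mathrm{KL}_p(\pi\|\mu).
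$$

The payoffs of the two players sum to 1. Thus $\pi^*_\alpha$ is a Nash equilibrium exactly when

$$
\mathcal P_\alpha(\pi^*_\alpha\succ\pi)\ge\tfrac12\qquad\text{for every policy }\pi. \tag{2}
$$

The convergence proof uses no other property of $\pi^*_\alpha$. For completeness, Proposition 5.1 establishes existence and uniqueness.

## 4 Analysis of the multi-turn algorithm

**Self-play Q-function.** The regularized Q-function of a policy $\pi$ against itself, denoted $Q_\alpha^{\pi,\pi}$ by Shani et al., is

$$
Q^\pi(x_h,y_h)=\mathbb E_\pi\Big[\mathcal P(x_{H+1}\succ\pi)-\alpha\sum_{k=h}^H\mathrm{KL}(\pi\|\mu)[x_k]\ \Big|\ x_h,y_h\Big].
$$

The value $V^\pi(x_h)$ is the same expectation given $x_h$ alone. Conditioning on one step gives

$$
Q^\pi(x,y)=pV^\pi(x,y)-\alpha\,\mathrm{KL}(\pi\|\mu)[x],\qquad V^\pi(x)=\sum_y\pi(y\mid x)Q^\pi(x,y). \tag{3}
$$

By the definition and (1), the values at the two ends of a trajectory are

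$$
V^\pi(x_{H+1})=\mathcal P(x_{H+1}\succ\pi),\qquad V^\pi(x_1)=\tfrac12-\alpha\,\mathrm{KL}_p(\pi\|\mu). \tag{4}
$$

**MTPO.** An update with learning rate $\eta$ replaces $\pi$ by

$$
\pi^+(y\mid x)\propto\mu(y\mid x)^{\alpha\eta}\,\pi(y\mid x)^{1-\alpha\eta}\,e^{\eta Q^\pi(x,y)}, \tag{5}
$$

normalized separately in each state. MTPO starts from $\pi_1=\mu$ and obtains $\pi_{t+1}$ from $\pi_t$ by this update with rate $\eta_t$. The next lemma expresses the normalization through the value function (proof in Appendix A.1).

**Lemma 4.1.** *Let $\pi(y\mid x)\propto\mu(y\mid x)e^{q(x,y)/\alpha}$ for some real function $q$. For every $\eta>0$, the update (5) satisfies*

$$
\log\pi^+(y\mid x)=(1-\alpha\eta)\log\pi(y\mid x)+\alpha\eta\log\mu(y\mid x)+\eta\big(pV^\pi(x,y)-V^\pi(x)\big)-\varepsilon(x), \tag{6}
$$

*where $0\le\varepsilon(x)\le\frac{\eta^2}{2}\|Q^\pi(x,\cdot)-q(x,\cdot)\|_\infty^2$.*

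From this we obtain the main theorem (complete proof in Appendix A.2).

**Theorem 4.2.** *Run MTPO with $\eta_t=\frac{2}{\alpha(t+2)}$, and let $\mathbb Q$ be any number with $\|Q^{\pi_t}\|_\infty\le\mathbb Q$ for all $t$. Then, for every $t\ge1$,*

$$
\mathrm{KL}_p(\pi^*_\alpha\|\pi_t)\le\frac{8H\mathbb Q^2}{\alpha^2(t+1)}.
$$

*One may take $\mathbb Q=\max\{\alpha H\log\frac1{\mu_{\min}},\,1\}$.*

Theorem 4.2 of Shani et al. (2024) is this statement with 32 in place of 8 and $4\alpha H$ in place of $\alpha H$.

*Proof sketch.* Sum (6) along a trajectory of $\pi^*_\alpha$. The logarithms become trajectory divergences, and the values telescope to the endpoints (4). Apart from the errors, what remains is a contraction by $1-\alpha\eta$ and the payoff margin of $\pi^*_\alpha$, whose sign is given by (2). For the iterates, $q$ can be taken to be an average of earlier Q-functions and zero, so each error is at most $2\eta_t^2\mathbb Q^2$. Induction on $t$ gives the rate.

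**Comparison with the original proof.** Both proofs use the identities (1) and (3), the elementary bound on $Q^\pi$, and a scalar recursion. The three main components of the original proof are replaced as follows.

- The mirror descent inequality imported from Munos et al. (2024, Lemma 2) becomes a Taylor expansion of the normalizing term.
- The value difference lemma and the regrouping of statewise divergences (Lemmas E.5 and E.6 of Shani et al.) become one telescoping sum. No regrouping is needed, because the coefficients $1-\alpha\eta$ and $\alpha\eta$ are read off the update rule.
- The two-sided estimates of log-ratios (their Lemmas E.8 and E.10) become the observation that an average of functions bounded by $\mathbb Q$ is bounded by $\mathbb Q$.

## 5 Further consequences

**The equilibrium.** When $q=Q^\pi$, the error in (6) vanishes. This gives a short proof of Lemma 3.2 of Shani et al. (2024), independent of Theorem 4.2 (proof in Appendix B.1).

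**Proposition 5.1.** *Some policy satisfies (2), and all such policies have the same trajectory distribution.*

**A rate for all reference policies.** Theorem 4.2 uses only the upper bound on $\varepsilon$. The lower bound limits the KL penalty that an iterate can accumulate, which removes $\mu_{\min}$ from the guarantee (proof in Appendix B.2).

**Proposition 5.2.** *In Theorem 4.2 one may also take $\mathbb Q=2H-1$. Hence $\mathrm{KL}_p(\pi^*_\alpha\|\pi_t)\le 32H^3/(\alpha^2(t+1))$ for every reference policy.*

**Limitations.** Like the original theorem, these results concern tabular updates with exact Q-functions. We do not treat the mixture variant MTPO-$\tau$, and we do not claim that the dependence on $t$ or $H$ is optimal.

# Appendix

## A Proofs for Section 4

### A.1 The logarithm of the update (proof of Lemma 4.1)

Fix $x$ and set

$$
A(y)=pV^\pi(x,y)-V^\pi(x)-\alpha\log\frac{\pi(y\mid x)}{\mu(y\mid x)},\qquad \psi(s)=\log\sum_y\pi(y\mid x)e^{sA(y)}.
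$$

By (3), $Q^\pi(x,\cdot)$ and $pV^\pi(x,\cdot)$ differ by a constant. So (5) reads $\pi^+(y\mid x)=\pi(y\mid x)e^{\eta A(y)-\psi(\eta)}$, which is (6) with $\varepsilon(x)=\psi(\eta)$.

Again by (3), $A$ has mean zero under $\pi(\cdot\mid x)$, so $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(s)$ is the variance of $A$ under the distribution proportional to $\pi(\cdot\mid x)e^{sA}$. Since $A$ differs from $Q^\pi(x,\cdot)-q(x,\cdot)$ by a constant, this variance lies between $0$ and $\|Q^\pi(x,\cdot)-q(x,\cdot)\|_\infty^2$. Taylor's theorem gives both bounds on $\psi(\eta)$. ∎

### A.2 The last-iterate bound (proof of Theorem 4.2)

**Summing along a trajectory.** Take $\pi,q,\eta$ as in Lemma 4.1, and let $\sigma$ be any policy. The value terms in (6) telescope, so by (4),

$$
\mathbb E_\sigma\sum_{h=1}^H\big(pV^\pi(x_h,y_h)-V^\pi(x_h)\big)=\mathbb E_\sigma V^\pi(x_{H+1})-V^\pi(x_1)=\mathcal P(\sigma\succ\pi)-\tfrac12+\alpha\,\mathrm{KL}_p(\pi\|\mu).
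$$

Subtract both sides of (6) from $\log\sigma(y\mid x)$, sum along a trajectory of $\sigma$, and take expectations. By (1) and the definition of $\mathcal P_\alpha$,

$$
\mathrm{KL}_p(\sigma\|\pi^+)=(1-\alpha\eta)\,\mathrm{KL}_p(\sigma\|\pi)-\eta\big(\mathcal P_\alpha(\sigma\succ\pi)-\tfrac12\big)+\mathbb E_\sigma\sum_{h=1}^H\varepsilon(x_h). \tag{7}
$$

For $\sigma=\pi^*_\alpha$, condition (2) gives

$$
\mathrm{KL}_p(\pi^*_\alpha\|\pi^+)\le(1-\alpha\eta)\,\mathrm{KL}_p(\pi^*_\alpha\|\pi)+\tfrac12H\eta^2\|Q^\pi-q\|_\infty^2. \tag{8}
$$

**The iterates.** By (5), $\pi_t\propto\mu e^{q_t/\alpha}$, where

$$
q_1=0,\qquad q_{t+1}=(1-\alpha\eta_t)q_t+\alpha\eta_tQ^{\pi_t}.
$$

These are convex combinations, so $\|q_t\|_\infty\le\mathbb Q$ and $\|Q^{\pi_t}-q_t\|_\infty\le2\mathbb Q$.

**Induction.** Write $D_t=\mathrm{KL}_p(\pi^*_\alpha\|\pi_t)$ and $C=8H\mathbb Q^2/\alpha^2$. Inequality (8) holds for every $\eta>0$, so we may apply it with $\pi=\mu$, $q=0$ and $\eta=2/\alpha$. Its left side is nonnegative, so $0\le-D_1+C/4$. In particular, $D_1\le C/2$.

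If $D_t\le C/(t+1)$, then (8) with $\pi_t,q_t,\eta_t$ gives

$$
D_{t+1}\le\frac{t}{t+2}D_t+\frac{C}{(t+2)^2}\le\frac{C}{t+2}\Big(\frac{t}{t+1}+\frac1{t+2}\Big)\le\frac{C}{t+2}.
$$

**The size of $\mathbb Q$.** Every policy satisfies $\pi/\mu\le1/\mu_{\min}$, so $0\le\mathrm{KL}(\pi\|\mu)[x]\le\log\frac1{\mu_{\min}}$. The definition of $Q^\pi$ then gives

$$
-\alpha H\log\tfrac1{\mu_{\min}}\le Q^\pi\le1. \tag{9}
$$

This completes the proof. ∎

**Remark A.1.** Theorem B.1 of Shani et al. (2024) also states the rate as $8G/(\alpha^2(t+1))$, where

$$
G=\sup_t\ \mathbb E_{\pi^*_\alpha}\sum_{h=1}^H\Big\|Q^{\pi_t}(x_h,\cdot)-\alpha\log\frac{\pi_t(\cdot\mid x_h)}{\mu(\cdot\mid x_h)}\Big\|_\infty^2.
$$

This form follows too. With $q=\alpha\log(\pi_t/\mu)$ in Lemma 4.1, the last term of (7) is at most $\eta^2G/2$. The base case becomes $D_1\le2G/\alpha^2$, and the same induction gives $D_t\le4G/(\alpha^2(t+1))$.

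## B Proofs for Section 5

### B.1 The equilibrium as a fixed point (proof of Proposition 5.1)

Brouwer's theorem states that a continuous map from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point. Let $\pi_q\propto\mu e^{q/\alpha}$. The map $q\mapsto Q^{\pi_q}$ is continuous and takes all its values in the cube described by (9). It therefore has a fixed point $q$.

For $\pi=\pi_q$ we have $\pi^+=\pi$ and $\varepsilon=0$. Identity (7) becomes

$$
\mathcal P_\alpha(\sigma\succ\pi)=\tfrac12-\alpha\,\mathrm{KL}_p(\sigma\|\pi)\qquad\text{for every policy }\sigma.
$$

Since the two payoffs sum to 1, $\pi$ satisfies (2). If $\sigma$ also satisfies (2), the left side is at least $\frac12$, so $\mathrm{KL}_p(\sigma\|\pi)=0$. ∎

### B.2 Removing the dependence on the reference policy (proof of Proposition 5.2)

Let $\gamma_t=\alpha\eta_t\in(0,1)$ and $L_t=\alpha\log(\pi_t/\mu)$. Then $L_1=0$, and (6) says that

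$$
L_{t+1}(x,y)=(1-\gamma_t)L_t(x,y)+\gamma_t\big(pV^{\pi_t}(x,y)-V^{\pi_t}(x)\big)-\alpha\varepsilon_t(x),\qquad\varepsilon_t\ge0.
$$

Define $v_1=0$ and $v_{t+1}=(1-\gamma_t)v_t+\gamma_tV^{\pi_t}$, so that $v_t\le1$. By induction on $t$,

$$
L_t(x,y)=pv_t(x,y)-w_t(x)\qquad\text{for some function }w_t\ge v_t. \tag{10}
$$

Since $\pi_t(\cdot\mid x)$ and $\mu(\cdot\mid x)$ both sum to 1, some action has $L_t(x,y)\le0$. Hence $w_t(x)\ge\min_y pv_t(x,y)$.

Consider the penalty accumulated from $x_h$ onward,

$$
K_t(x_h)=\alpha\,\mathbb E_{\pi_t}\Big[\sum_{k=h}^H\mathrm{KL}(\pi_t\|\mu)[x_k]\ \Big|\ x_h\Big]=\mathbb E_{\pi_t}\Big[\sum_{k=h}^HL_t(x_k,y_k)\ \Big|\ x_h\Big].
$$

We show by backward induction on $h$ that $K_t\le H+1-h$ on $\mathcal X_h$ for all $t$. For $h=H+1$ the sum is empty.

Suppose the claim holds on $\mathcal X_{h+1}$. On that layer, $V^{\pi_s}\ge-K_s\ge-(H-h)$ for all $s$, and so $v_t\ge-(H-h)$. It follows that $w_t\ge-(H-h)$ on $\mathcal X_h$. Summing (10) gives

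$$
K_t(x_h)=\mathbb E_{\pi_t}\Big[v_t(x_{H+1})+\sum_{k=h+1}^H(v_t-w_t)(x_k)\ \Big|\ x_h\Big]-w_t(x_h)\le1+(H-h),
$$

which proves the claim.

Finally, $\alpha\,\mathrm{KL}(\pi_t\|\mu)[x_h]\le K_t(x_h)$, so (3) yields

$$
1\ge Q^{\pi_t}(x_h,y)\ge-(H-h)-(H+1-h)\ge-(2H-1).
$$

Theorem 4.2 with $\mathbb Q=2H-1$ gives the stated rate. ∎
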